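# Finite-Dimensional Predictive States in Both Directions of Time Force a Matrix Product Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stationary processes whose past can be compressed into a finite-dimensional predictive state, and we ask when the time-reversed process has the same property. For analytic models with invertible, contracting updates, we give a complete answer in every state dimension, for both discrete and continuous observations. The reversal is finite-dimensional exactly when the state is a ratio of coordinates of a *linear* recursion and the likelihood is, up to boundary factors, a product of powers of such coordinates times the exponential of a ratio. In particular, every time-reversible process in the class has this form. For one-dimensional states there are only two families, which extend the two-state hidden Markov model and the Ising chain with exponentially decaying interactions. In contrast, the reversal of a process generated by a tanh recurrent network is infinite-dimensional.

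## 1 Introduction

Suppose that a stationary process $X_t$, $t\in\mathbb Z$, satisfies

$$\mathcal L(X_{t+1:\infty}\mid X_{-\infty:t})=\mathcal L(X_{t+1:\infty}\mid S_t),\qquad S_t=\tau(S_{t-1},X_t)\in\mathbb R^p .$$

Wieck-Sosa & Shalizi (2026) propose this property, finite-dimensional *predictive states*, as a replacement for finite-range memory in generative sequence modeling. Unlike finite-range memory, it singles out a direction of time. It says nothing explicit about

$$\mathcal L(X_{-\infty:t}\mid X_{t+1:\infty}),$$

which is needed for smoothing, infilling and backward generation. We determine when this second family of distributions is also finite-dimensional.

The answer resembles the Pitman–Koopman–Darmois theorem, in which finite-dimensional sufficient statistics force an exponential family. Finite-dimensional sufficiency in one direction of time forces no such structure, because $\tau$ and the one-step density can be chosen freely. Sufficiency in both directions forces an explicit algebraic form.

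### 1.1 Related Work

#### 1.1.1 Predictive States

**Computational Mechanics.** Predictive states go back to Knight (1975) and Crutchfield & Young (1989); see Shalizi & Crutchfield (2001). Crutchfield et al. (2009) showed that forward and reverse states can have different entropies. Ellison et al. (2011) found a process with finitely many states in one direction and infinitely many in the other. Their example is a hidden Markov model, so its *dimension* is finite in both directions. Marzen & Crutchfield (2017) study dimension as a measure of predictive memory. We know of no earlier characterization of the processes for which it is finite in both directions.

**Deep Learning.** Papadopoulos et al. (2024) observed differences between forward and backward language models. Modern state space models use linear recursions (Gu & Dao, 2023) or fractional-linear ones (Farsang et al., 2026) for computational reasons. Here such recursions follow from a property of the data.

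#### 1.1.2 Comparisons

**Finite-Dimensional Filters.** Sawitzki (1981) and Ferrante & Runggaldier (1990) derive exponential families from a finite-dimensional filter for a given latent signal. Weiss (1975) showed that, apart from exceptional moving averages, reversible ARMA processes are Gaussian. We assume neither a latent signal nor linearity.

**Rigidity.** The closest analogues are the theorems that contact Anosov flows with smooth stable and unstable distributions are essentially algebraic (Ghys, 1987; Benoist et al., 1992).

**Sources of the Techniques.** Attaching vector fields to a filter or recursion follows Brockett (1981) and Jakubczyk & Sontag (1990). Interpolating an orbit near an attracting fixed point by o-minimality follows Scanlon (2011). Embedding a space by determinants of vector fields is the idea behind the fibration of Tits (1962). Our one-dimensional list parallels the classification of Lie algebras of first-order operators on the line (Kamran & Olver, 1990).

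### 1.2 Our Contributions

1. Theorem 1 shows that the reversal is finite-dimensional if and only if the process has a *matrix product law*. Corollary 1 applies this to reversible processes.
2. Theorem 2 shows that, for continuous observations, finite Hausdorff dimension already forces this conclusion.
3. Theorem 3 lists the one-dimensional cases. Theorems 4 and 5 show that perturbed models and tanh networks have infinite-dimensional reversals.

**Paper Outline.** Section 2 states the main results, Section 3 gives examples, and Section 4 concludes. Appendix A collects results from the literature. Appendices B and C contain the proofs.

## 2 Methods and Main Ideas

### 2.1 Probabilistic Sequence Model

Let $\mathcal X\subset\mathbb R^d$ be compact, possibly finite, and let $\mu$ be a probability measure with support $\mathcal X$. Let $\mathcal S\subset\mathbb R^p$, $p\ge1$, be compact and convex with nonempty interior. We consider a stationary solution of

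$$\mathcal L(X_{t+1}\mid X_{-\infty:t})=f(x\mid S_t)\,\mu(dx),\qquad S_t=\tau_{X_t}(S_{t-1})\in\mathcal S .$$

For a word $w=x_1\cdots x_n$, write

$$\tau_w=\tau_{x_n}\circ\cdots\circ\tau_{x_1},\qquad \ell_w(s)=\log f(w\mid s)=\sum_{t=1}^n\log f\big(x_t\mid\tau_{x_1\cdots x_{t-1}}(s)\big).$$

Analytic on $\mathcal S$ means analytic on a neighborhood of $\mathcal S$.

**Assumption 1.** The following conditions hold.

1. The functions $\tau_x(s)$ and $\ell_x(s)$ extend continuously to $O\times\mathcal X$ and are holomorphic in $s$, where $O$ is a complex neighborhood of $\mathcal S$.
2. Each $\tau_x$ maps $\mathcal S$ one-to-one into its interior, with invertible Jacobian. For some $C$ and $\lambda<1$, we have $\|D\tau_w\|\le C\lambda^{|w|}$ on $\mathcal S$.
3. No nonzero analytic function on $\mathcal S$ vanishes almost surely at $S_0$.
4. For some $n$ and $s$, the Fisher information of the family $f(x_{1:n}\mid s)$ is nonsingular.

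Conditions 3 and 4 exclude redundant state coordinates. By the constant rank theorem, condition 4 holds if $s$ is identified by the law of a finite block, as Wieck-Sosa & Shalizi (2026) assume.

### 2.2 Reverse Predictive State Representations

A Fourier feature of the past is a variable $\cos(\sum_{j=0}^m\Omega_j\cdot X_{-j}+\alpha)$. For a finite vector $\varphi$ of such features, put

$$Z^\varphi=\mathbb E[\varphi\mid X_{1:\infty}].$$

This is the representation of Wieck-Sosa & Shalizi (2026), applied to the reversed process.

**Definition 1.** The *reverse predictive dimension* $q$ is the least integer such that every $Z^\varphi$ lies almost surely in a compact subanalytic set of dimension at most $q$. If there is none, $q=\infty$. The number $q_H\le q$ is the corresponding infimum for Borel sets and Hausdorff dimension.

An analytic image of a compact semialgebraic set is subanalytic and has no larger dimension. Hence $q<\infty$ whenever the reversal has a compact semialgebraic state space on which the characteristic functions of finite blocks are analytic. We assume nothing about the reverse update rule. For finite $\mathcal X$, contraction always gives $q_H<\infty$, so a condition such as subanalyticity is needed.

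### 2.3 Matrix Product Laws

*Coordinates* are a one-to-one analytic map $z:\mathcal S\to\mathbb R^p$ with invertible Jacobian. A *gauge* is an analytic function $\gamma:\mathcal S\to\mathbb R$.

**Definition 2.** The process has a *matrix product law* if there are coordinates $z$, a gauge $\gamma$, a polynomial map $b:\mathbb R^p\to\mathbb C^N$, a continuous map $B:\mathcal X\to GL_N(\mathbb C)$, constants $c_1,\dots,c_k\in\mathbb C$, and linear forms $\alpha_i,\beta_j,\eta_0,\eta_1$ with the following property. For all $s$ and $w=x_1\cdots x_n$, the vector

$$H=B(x_n)\cdots B(x_1)\,b(z(s))$$

satisfies

$$z_i(\tau_w s)=\frac{\alpha_i(H)}{\alpha_0(H)},\qquad f(w\mid s)=e^{\gamma(s)-\gamma(\tau_w s)}\ \prod_{j=1}^k\beta_j(H)^{c_j}\ \exp\frac{\eta_1(H)}{\eta_0(H)}. \tag{1}$$

The denominators do not vanish. Each $\beta_j(H)$ is the product of the one-step factors $\beta_j\big(B(x_t)b(z(s_{t-1}))\big)$ along the state path, and its power is defined through one continuous logarithm of that factor on $\mathcal S\times\mathcal X$.

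A single factor with $c_1=1$ gives hidden Markov and observable operator models (Jaeger, 2000). Taking $c_1=2$ gives real Born machines (Glasser et al., 2019). The exponential factor gives spin chains with exponentially decaying interactions (Kac, 1959; Baker, 1961). Our main result says that powers and exponentials of this kind exhaust the possibilities.

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(a) The reverse predictive dimension $q$ is finite.*

*(b) For some coordinates $z$ and gauge $\gamma$, the $z$-gradients of $\ell_w+\gamma\circ\tau_w-\gamma$ are rational functions of $z$ whose degrees are bounded over all words $w$.*

*(c) The process has a matrix product law.*

The proof also shows that the state can be read from a linear recursion of dimension at most $\binom{(p+1)(q+1)}{p}$.

**Theorem 2.** *Suppose also that $\mathcal X$ is convex with nonempty interior, $\mu$ is normalized Lebesgue measure, and $\tau_x(s)$, $\ell_x(s)$ are analytic in $(s,x)$. Then (a)–(c) are equivalent to $q_H<\infty$.*

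**Corollary 1.** *A time-reversible process that satisfies Assumption 1 has a matrix product law.*

The proof has two parts. First, we perturb the length of a run of one symbol as though it were a real number. Finite reverse dimension confines all such perturbations to a finite-dimensional space of vector fields. Second, contraction makes these fields polynomial. Their determinants give the linear recursion, and the residues of the score give the exponents $c_j$.

## 3 Examples

### 3.1 One-Dimensional States

**Theorem 3.** *Let $p=1$ and suppose Assumption 1 holds. Then $q<\infty$ if and only if, for some coordinate $z$ and gauge $\gamma$, one of the following holds.*

*(A) Every $\tau_x$ is affine in $z$, and*

$$f(x\mid s)=e^{\gamma(s)-\gamma(\tau_xs)}\exp\pi_x(z)$$

*for polynomials $\pi_x$ of bounded degree.*

*(B) For some real $c$,*

$$z\circ\tau_x=\frac{m_{11}(x)z+m_{12}(x)}{m_{21}(x)z+m_{22}(x)},\qquad f(x\mid s)=e^{\gamma(s)-\gamma(\tau_xs)}\,m_0(x)\,|m_{21}(x)z+m_{22}(x)|^c .$$

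*If $q\le1$, in particular if the process is reversible, the degree in (A) can be taken to be at most one.*

### 3.2 Infinite-Dimensional Reversals

Finite reverse dimension is exceptional for every update rule, including linear ones.

**Theorem 4.** *Let $(\tau,f)$ satisfy Assumption 1. There is a conditional density $f_1$ such that $(\tau,(1-\epsilon)f+\epsilon f_1)$ satisfies Assumption 1 and has $q=\infty$ for all but countably many sufficiently small $\epsilon>0$.*

**Theorem 5.** *In the setting of Theorem 2, let $\tau_x(s)=\tanh(As+Cx)$ coordinate-wise on $[-1,1]^p$. Suppose $A$ is invertible, $\|A\|<1$, and $C$ has rank $p$. Then $q_H=\infty$ for every admissible density $f$.*

This covers the first and third synthetic processes of Wieck-Sosa & Shalizi (2026) whenever their matrices meet these conditions. The third has $p=1$.

## 4 Conclusion and Future Work

Within the analytic, contracting and invertible class, finite-dimensional predictive states survive time reversal exactly for the laws (1). Outside this family, the dimension assumption depends on the direction in which the data are read.

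We have not treated noninvertible updates, which arise when the state stores a window of past observations. We have also not treated unbounded observations, or models that are smooth but not analytic. Another open question is how many reverse coordinates are needed to reach a given accuracy when $q=\infty$.

## A Preliminaries

**Fact 1 (Poincaré–Dulac; Arnold, 1988, §25).** Let a real analytic map have a fixed point whose eigenvalues satisfy $0<|\lambda_i|<1$. Put $r_i=-\log|\lambda_i|$ and $\delta_t z=(e^{-r_it}z_i)_i$. In suitable real analytic local coordinates, the map is a polynomial $R$ that commutes with every $\delta_t$, and the eigenvalues of $\delta_{-1}DR(0)$ have modulus one.

The commutation holds because a resonance $\lambda^\alpha=\lambda_i$ implies $r\cdot\alpha=r_i$.

**Fact 2 (van den Dries & Miller, 1994; van den Dries, 1998, Ch. 4).** The structure $\mathbb R_{\mathrm{an,exp}}$ is o-minimal. Compact subanalytic sets, analytic functions on closed cubes, and $\exp$ are definable in it. A nonempty definable set $D$ satisfies $\dim(\overline D\setminus D)<\dim D$. In a definable family, the set of parameters whose fiber has dimension $e$ is definable, and the part of the family over it has dimension $e$ plus the dimension of that set. A definable subset of full dimension in a definable manifold has nonempty interior.

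**Fact 3 (see Cerveau & Mattei, 1982).** A closed rational 1-form on $\mathbb C^p$ can be written as $\theta=dQ+\sum_i a_i\,dF_i/F_i$, where $Q$ is rational, $a_i\in\mathbb C$, and the $F_i$ are pairwise nonproportional irreducible polynomials.

If $\mathbb C^p$ is open in a smooth irreducible variety $Y$, we put $\operatorname{res}\theta=\sum_i a_i\operatorname{div}_YF_i$. Its coefficient on a prime divisor is $(2\pi i)^{-1}\oint\theta$ over a small loop around that divisor. Hence it commutes with automorphisms of $Y$ and vanishes where $\theta$ is regular.

## B Proofs of Main Results

Fix a symbol $a\in\mathcal X$, and let $s_*$ be the fixed point of $\tau_a$. It lies in the interior of $\mathcal S$. Since $f>0$, both the past and the future have full support.

### B.1 Reverse States

**Lemma 1.**

*(i) For $v\in\mathcal X^{\mathbb N}$, the limit $h_v(s)=\lim_n[\ell_{v_{1:n}}(s)-\ell_{v_{1:n}}(s_*)]$ exists uniformly in $v$ and on a convex complex neighborhood $U$ of $\mathcal S$. It satisfies $h_{wv}=\ell_w+h_v\circ\tau_w+\mathrm{const}$.*

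*(ii) Given $X_{1:\infty}=v$, the past has density proportional to $e^{h_v(S_0)}$ with respect to its marginal law. Thus $Z^\varphi=\Phi(h_{X_{1:\infty}})$, where*

$$\Phi(h)=\mathbb E[\varphi\, e^{h(S_0)}]\,/\,\mathbb E[e^{h(S_0)}].$$

*(iii) Let $h$ be jointly analytic in $s$ and some parameters. Suppose that, at one parameter value, its parameter derivatives span $m$ dimensions modulo constants. Then $\Phi(h)$ has rank $m$ there, for some $\varphi$ with rational frequencies and phases.*

*(iv) There are $v_0,\dots,v_p$ such that the Jacobian determinant of $\Psi=(h_{v_i}-h_{v_0})_{i=1}^p$ is not identically zero.*

*Proof.* (i) Choose $n$ such that $\|D\tau_w\|\le1/4$ on $\mathcal S$ for $|w|=n$. On the set $U$ of complex points within a small distance of $\mathcal S$, these derivatives have norm at most $1/2$, and all shorter words map $U$ into a compact subset of $O$. The words of length $n$ therefore preserve $U$. It follows that $|\tau_w(s)-\tau_w(s_*)|$ decays geometrically on $U$, so the series defining $h_v$ converges uniformly. The identity follows from $\ell_{wu}=\ell_w+\ell_u\circ\tau_w$.

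(ii) Apply Bayes' rule given $X_{1:n}$, and then martingale convergence.

(iii) The derivative of $\Phi$ in a direction $\dot h$ is the covariance of $\varphi$ and $\dot h(S_0)$ under the tilted law. Suppose it vanishes for all rational features. Uniqueness of Fourier transforms shows that $\dot h(S_0)$ is almost surely constant, so $\dot h$ is constant by Assumption 1(3). These covariances therefore separate the points of the given $m$-dimensional space, and $m$ of them are independent on it.

(iv) Take $s$ as in Assumption 1(4). If the covectors $d(h_v-h_{v'})(s)$ do not span, there is a vector $e\ne0$ such that $\partial_eh_v(s)$ does not depend on $v$. For the process started at $s$, this quantity is the limit of the bounded, mean-zero martingale $\partial_e\ell_{X_{1:n}}(s)$. The martingale is then zero, which contradicts Assumption 1(4). ∎

### B.2 Vector Fields

**Coordinates.** Take local coordinates $z$ at $s_*$ from Fact 1, and let $R_a$ be the normal form of $\tau_a$. Call a polynomial map *homogeneous* if it commutes with all $\delta_t$. Such a map is triangular with respect to the weights $r_i$. If its linear part is invertible, it therefore has a homogeneous polynomial inverse. The formula $z=R_a^{-n}\circ z\circ\tau_a^n$, with $n$ large, extends $z$ to coordinates on $\mathcal S$. Write $R_w=z\circ\tau_w\circ z^{-1}$.

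The invertible homogeneous maps form a real linear algebraic group, in which $\delta_t$ is central. The element $\delta_{-1}R_a$ acts on polynomials with eigenvalues of modulus one. Its Jordan decomposition is therefore $K\exp\nu$, where the factors commute, the powers of $K$ have compact closure, and $\nu$ is nilpotent. With $E=\sum_i r_iz_i\partial_i$ and $\xi_*=\nu-E$, we obtain

$$R_a^n=\exp(n\xi_*)K^n. \tag{2}$$

The field $\xi_*$ is $R_a$-invariant, vanishes at $0$, and has invertible derivative there. The coefficients of $\exp(t\xi_*)$ are polynomials in $t$ and the $e^{-r_it}$, and they tend to zero as $t\to\infty$.

**Gauge.** Put $\gamma=h_{aaa\cdots}$ and $\tilde\ell_w=\ell_w+\gamma\circ\tau_w-\gamma$. By Lemma 1(i), $\tilde\ell_a$ is constant. On $\mathcal S\times\mathbb R$, define

$$T_w(s,y)=(\tau_ws,\ y+\tilde\ell_w(s)),\qquad y_v(s,y)=y+h_v(s)-\gamma(s).$$

Then $T_{uw}=T_w\circ T_u$ and $y_v\circ T_w=y_{wv}+\mathrm{const}$.

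**Fields.** A *field* $\zeta=(\xi,\psi)$ is a vector field $\xi(s)+\psi(s)\partial_y$ with analytic coefficients. Its pullback is

$$T_w^*(\xi,\psi)=\big(\tau_w^*\xi,\ \psi\circ\tau_w-d\tilde\ell_w(\tau_w^*\xi)\big),\qquad \tau_w^*\xi=(D\tau_w)^{-1}\,\xi\circ\tau_w. \tag{3}$$

By analytic continuation, $T_w^*$ is injective. A space of fields is *invariant* if every $T_x^*$ maps it into itself. Put $\zeta_*=(\xi_*,0)$, so that $T_a^*\zeta_*=\zeta_*$, and define the invariant space

$$\mathfrak g_*=\operatorname{span}\{\partial_y,\ T_w^*\zeta_*:\ w\text{ a word}\}.$$

The next lemma turns a rank bound on reverse states into a dimension bound on fields.

**Lemma 2.** *Let $\mathcal B$ be a set of words, each equipped with a finite-dimensional space of fields $V_w\ni\partial_y$. For a string $u=(w_1,\dots,w_m)$ from $\mathcal B$, put $V_u=\sum_iT^*_{w_1\cdots w_{i-1}}V_{w_i}$. Suppose that, for an integer $q$ and all $u$ and $v$,*

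$$\dim\{\zeta y_{uv}:\zeta\in V_u\}\le q+1. \tag{4}$$

*Then one of the spaces $V_u$ contains all the others, and its dimension is at most $(p+1)(q+1)$.*

*Proof.* Suppose $\zeta=(\xi,\psi)$ annihilates $y_{uv_0},\dots,y_{uv_p}$. Then $\xi$ annihilates $\Psi\circ\tau_u$, whose Jacobian is invertible on a dense set. Hence $\xi=0$, and then $\psi=0$. By (4), $\dim V_u\le(p+1)(q+1)$.

Choose $u$ for which $\dim V_u$ is largest. Since $V_{uu'}=V_u+T_u^*V_{u'}$, we have $T_u^*V_{u'}\subset V_u$ for every $u'$. Taking $u'=u$ and using injectivity gives $T_u^*V_u=V_u$. Therefore $T_u^*V_{u'}\subset T_u^*V_u$, and so $V_{u'}\subset V_u$. ∎

Give $z^\alpha$ and $z^\alpha\partial_y$ the weight $r\cdot\alpha$, and give $z^\alpha\partial_i$ the weight $r\cdot\alpha-r_i$.

**Lemma 3.** *A finite-dimensional invariant space consists of fields that are polynomial in $z$. It contains the component of each weight of each of its elements.*

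*Proof.* The fields of weight $\omega$ form a finite-dimensional space. By (2), $T_a^*$ preserves it and has eigenvalues of modulus $e^{-\omega}$ on it. The minimal polynomial of $T_a^*$ on the invariant space annihilates each weight component of the Taylor series of each element. Only finitely many weights can therefore occur. The components are spectral projections, so they are obtained by applying polynomials in $T_a^*$. ∎

### B.3 From Vector Fields to Matrix Products

**Proposition 1.** *Suppose a finite-dimensional invariant space $\mathfrak g$ contains a field $(\xi_0,0)$ of weight zero with $D\xi_0(0)$ invertible. Then every $R_w$ and $d\tilde\ell_w$ is rational in $z$, and the process has a matrix product law.*

*Proof.* The proof has five steps. It does not use Assumption 1(4).

**Step 1.** We construct a polynomial frame in $\mathfrak g$.

Let $\rho(s)=\dim\{\xi(s):(\xi,\psi)\in\mathfrak g\}$ and $m=\rho(s_*)$. Each $T_w^*$ is a bijection of $\mathfrak g$, so $\rho(\tau_ws_*)=m$. The state $S_0$ is a limit of points $\tau_ws_*$. Hence the wedge product of any $m+1$ state components vanishes at $S_0$, and it vanishes identically by Assumption 1(3).

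Choose state components $\xi_1,\dots,\xi_m$ that are independent at $z=0$. The linear term of $\xi_0\wedge\xi_1\wedge\dots\wedge\xi_m=0$ shows that the range of $D\xi_0(0)$ lies in the span of the $\xi_i(0)$. Therefore $m=p$.

For each $i$, take a field in $\mathfrak g$ whose state component equals $\partial_i$ at $0$, and keep its component of weight $-r_i$. Since this weight is negative, the component has the form $(\xi_i,0)$. It belongs to $\mathfrak g$ by Lemma 3. The polynomial $\det(\xi_1,\dots,\xi_p)$ has weight zero, so it equals $1$.

**Step 2.** We linearize the update.

Let $W$ be the span of all determinants of $p$ state components from $\mathfrak g$. This is a finite-dimensional space of polynomials, and it contains $1$. Write $\xi_0=\sum_iu_i\xi_i$. By Cramer's rule, $u_i\in W$. The map $u=(u_1,\dots,u_p)$ is homogeneous with linear part $D\xi_0(0)$, so it is a polynomial automorphism. Let $\iota=(1,u_1,\dots,u_p,\dots)$ be a basis of $W$.

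Put $J_w=1/\det DR_w$. Pulling back the fields in a determinant $F$ replaces it by $J_x\cdot F\circ R_x$. This operation is injective and preserves $W$. Hence

$$J_x\cdot\iota\circ R_x=A(x)\,\iota \tag{5}$$

for an invertible matrix $A(x)$. Evaluation at finitely many points shows that $A$ is continuous. Iterating (5) gives the first identity in (1), in the coordinates $u\circ z$. It also shows that $J_w\in W$ and that $R_w$ is rational.

Let $\overline Y$ be the Zariski closure of $\iota(\mathbb C^p)$ in projective space. Since $\iota(\mathbb C^p)$ is a graph over $u$, it is exactly the part of $\overline Y$ where the first coordinate is nonzero. We identify it with $\mathbb C^p$. By (5), $A(x)$ maps a Zariski dense subset of $\overline Y$ into $\overline Y$. As $\overline Y$ is irreducible and $A(x)$ is invertible, $A(x)$ is an automorphism of $\overline Y$. In particular, $R_x$ is birational.

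**Step 3.** We locate the residues of the score.

Put $\theta_x=d\tilde\ell_x$. By (3), the fields $R_x^*\xi_i$ and the functions $\theta_x(R_x^*\xi_i)$ are polynomial. Hence $\theta_x$ is rational. Let $\Gamma$ be the group generated by the pairs $(R_x,\theta_x)$ under the law

$$R_{gh}=R_gR_h,\qquad \theta_{gh}=\theta_h+R_h^*\theta_g. \tag{6}$$

It acts on rational fields by (3) and preserves $\mathfrak g$. Identity (5) extends to $\Gamma$. For every $g\in\Gamma$, the frame $R_g^*\xi_i$ has determinant $J_g$, so Cramer's rule shows that

$$J_g\ \text{ and }\ J_g\theta_g\ \text{ are polynomial, with degrees bounded over }\Gamma. \tag{7}$$

Let $U_g=R_g^{-1}(\mathbb C^p)\subset\overline Y$ and $Y=\bigcup_gU_g$. This is a smooth irreducible variety on which $\Gamma$ acts. Let $D_\infty$ be the divisor of the first coordinate on $Y$. Its support is $Y\setminus\mathbb C^p$, and (5) gives

$$\operatorname{div}J_g=g^*D_\infty-D_\infty .$$

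By (7), $\theta_g$ is regular on $\mathbb C^p\cap U_g=\{J_g\ne0\}$. Therefore $\theta_g-\theta_h=R_h^*\theta_{gh^{-1}}$ is regular on $U_g\cap U_h$. The divisors $-\operatorname{res}\theta_g|_{U_g}$ thus glue to a divisor $\Delta$ on $Y$ with complex coefficients. Taking $g$ to be the identity shows that $\Delta$ is supported outside $\mathbb C^p$. On each $U_h$ we have $g^*\Delta=-\operatorname{res}(\theta_h-\theta_g)$. Hence

$$\operatorname{res}\theta_g=g^*\Delta-\Delta. \tag{8}$$

**Step 4.** We construct the power factors.

Write $\Delta=\sum_jc_j\Delta_j$, where the $c_j$ are linearly independent over $\mathbb Q$ and the $\Delta_j$ are integral divisors supported outside $\mathbb C^p$. The ring $\mathbb C[z]$ is factorial and its units are constant. Every integral divisor on $Y$ is therefore uniquely the sum of a principal divisor and one supported outside $\mathbb C^p$.

Projection onto the second summand, extended $\mathbb C$-linearly, annihilates $\operatorname{res}\theta_g$. By (8) and the independence of the $c_j$, it annihilates each $g^*\Delta_j-\Delta_j$. These divisors are therefore principal.

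Add multiples of $D_\infty$ to make each $\Delta_j$ effective, and compensate by including $D_\infty$ as one more $\Delta_j$. We no longer need the $c_j$ to be independent. Choose $M\ge1$ such that every $\Delta_j'=MD_\infty-\Delta_j$ is effective. Define $F_{j,g}$ and $F'_{j,g}$, up to scalars, by

$$\operatorname{div}F_{j,g}=g^*\Delta_j-\Delta_j,\qquad\operatorname{div}F'_{j,g}=g^*\Delta'_j-\Delta'_j .$$

They have no poles on $\mathbb C^p$, and their product is a constant multiple of $J_g^M$. They are thus polynomials of bounded degree. Their spans $W_j$ and $W_j'$ over $g\in\Gamma$ are finite-dimensional and contain $1$.

Since $J_x$ has no zeros on $z(\mathcal S)$, neither has $F_{j,x}$. We normalize $F_{j,x}(0)=1$. Comparing divisors shows that $F_{j,x}\cdot F_{j,g}\circ R_x$ is a constant multiple of $F_{j,gx}$. For a basis $\iota_j=(1,\dots)$ of $W_j$, it follows that

$$F_{j,x}\cdot\iota_j\circ R_x=B_j(x)\,\iota_j \tag{9}$$

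with $B_j(x)$ invertible.

We check continuity in $x$. The same argument gives $F'_{j,x}\cdot(W_j'\circ R_x)=W_j'$. Hence the space

$$F_{j,x}W_j'=J_x^M\cdot(W_j'\circ R_x)$$

has a basis that is continuous in $x$. If $F\in W_j$ satisfies $FW_j'\subset F_{j,x}W_j'$, then multiplication by $F/F_{j,x}$ has an eigenvector in $W_j'$, so this ratio is constant. The line spanned by $F_{j,x}$ is therefore the kernel of a continuous linear system of constant rank. Consequently $F_{j,x}$ and $B_j(x)$ are continuous.

Since $\mathcal S$ is convex, $F_{j,x}\circ z$ has a jointly continuous logarithm that vanishes at $s_*$. For words, set $F_{j,xw}=F_{j,x}\cdot F_{j,w}\circ R_x$, and add the logarithms accordingly. By (9), $F_{j,w}$ is the first coordinate of $B_j(x_n)\cdots B_j(x_1)\iota_j$.

**Step 5.** We construct the exponential factor.

Put

$$Q_w=\tilde\ell_w-\sum_jc_j\log F_{j,w},\qquad\text{so that}\qquad Q_{xw}=Q_x+Q_w\circ R_x. \tag{10}$$

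By (8), $dQ_w$ has no residues, so $Q_w$ is rational by Fact 3. The form $J_w^M\,dQ_w$ is polynomial of bounded degree, by (7) and because $F_{j,w}$ divides $J_w^M$. Differentiation raises the order of a pole, so $J_w^MQ_w$ is a polynomial.

Its degree is also bounded. To see this, measure the degree of a rational function as that of the numerator minus that of the denominator. If $Q_w$ has degree $e>0$, then so has $\sum_iz_i\partial_iQ_w$, by Euler's identity applied to the leading part. Therefore

$$\deg(J_w^MQ_w)\le\max\{\deg J_w^M,\ 1+\deg(J_w^M\,dQ_w)\}.$$

The span $W_0$ of the polynomials $J_w^M$ and $J_w^M(y+Q_w)$ is thus finite-dimensional. It contains $1$ and $y$, which come from the empty word. By (10), it is preserved by the injective operation

$$F(z,y)\mapsto J_x^M\,F(R_xz,\ y+Q_x).$$

Let $B_0(x)$ be the matrix of this operation in a basis $\iota_0=(1,y,\dots)$. It is continuous in $x$, and

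$$B_0(x_n)\cdots B_0(x_1)\,\iota_0(z,0)=J_w^M\,\iota_0(R_wz,Q_w).$$

Hence $Q_w$ is the second coordinate of this vector divided by the first.

Finally, take $B=\operatorname{diag}(A,B_0,B_1,\dots,B_k)$ and $b=(\iota,\iota_0(\cdot,0),\iota_1,\dots,\iota_k)$, written in the coordinates $u\circ z$. Equation (10) and the identity $\ell_w=\tilde\ell_w+\gamma-\gamma\circ\tau_w$ give (1). ∎

### B.4 Proof of Theorem 1

Differentiating (1) in $s$ shows that (c) implies (b). We prove the other implications in three steps.

**Step 1.** We prove an interpolation statement.

Let $\mathbb T$ be the identity component of the closure of the powers of $K$. Fix a large $n_0$ with $K^{n_0}\in\mathbb T$, and put

$$\mathcal P=[n_0,\infty)\times\mathbb T,\qquad\mathcal N=\{(n,K^n):n\ge n_0,\ K^n\in\mathbb T\}.$$

We claim that a definable set $D\subset\mathcal P^m$ containing $\mathcal N^m$ has full dimension.

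For $m=1$, replace the coordinate $t$ by $1/t$. Every point of $\mathbb T$ is a limit of powers $K^n\in\mathbb T$ with $n\to\infty$. So $\overline D\setminus D$ contains $\{0\}\times\mathbb T$, and Fact 2 gives $\dim D>\dim\mathbb T$.

For $m>1$, consider the set of last coordinates over which the fiber of $D$ has full dimension. It is definable, and by induction it contains $\mathcal N$. It therefore has full dimension, and so does $D$.

**Step 2.** We show that (a) implies (c).

For $(t,\kappa)\in\mathcal P$, define

$$G_{t,\kappa}(s,y)=\big(z^{-1}(\exp(t\xi_*)\,\kappa\,z(s)),\ y\big).$$

Choose a small closed cube of coefficient vectors around zero, whose homogeneous polynomial maps send $z(\mathcal S)$ into a ball in its interior. For large $n_0$, the coefficients of $\exp(t\xi_*)\kappa$ lie in this cube. Thus $G_{t,\kappa}$ is well defined. By (2), $G_{n,K^n}$ equals $T_{a^n}$ up to a translation in $y$.

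Fix words $w_1,\dots,w_m$ and a future $v$. Define a function $h$ of $s$, with parameters in $\mathcal P^m$, by

$$y+h-\gamma=y_v\circ G_{t_m,\kappa_m}\circ T_{w_m}\circ\cdots\circ G_{t_1,\kappa_1}\circ T_{w_1}.$$

For any $\varphi$, the vector $\Phi(h)$ is analytic in the coefficient vectors on the product of cubes. It is therefore analytic and definable on $\mathcal P^m$.

Let $\mathcal Z$ be a compact subanalytic set of dimension at most $q$ that carries $Z^\varphi$. By continuity and full support, $\Phi(h_{v'})\in\mathcal Z$ for every future $v'$. On $\mathcal N^m$, the function $h$ equals $h_{w_1a^{n_1}\cdots w_ma^{n_m}v}$ up to a constant. Step 1 now shows that $\Phi(h)\in\mathcal Z$ on an open set of parameters.

The rank of $\Phi(h)$ is at most $q$ on that open set. By analyticity and connectedness, it is at most $q$ everywhere. By Lemma 1(iii), the derivatives $\partial h/\partial t_i$ span at most $q$ dimensions modulo constants.

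Evaluate these derivatives at $(t_i,\kappa_i)=(n_0,K^{n_0})$. With $u_i=w_1a^{n_0}\cdots w_ia^{n_0}$, the chain rule gives

$$\frac{\partial h}{\partial t_i}=(T_{u_i}^*\zeta_*)\,y_{u_mv}=(T^*_{u_{i-1}}T^*_{w_i}\zeta_*)\,y_{u_mv},$$

where the second equality uses $T_a^*\zeta_*=\zeta_*$. This proves (4) for

$$\mathcal B=\{wa^{n_0}:w\text{ a word}\},\qquad V_{wa^{n_0}}=\operatorname{span}\{\partial_y,T_w^*\zeta_*\}.$$

The resulting spaces $V_u$ span $\mathfrak g_*$. Lemma 2 gives

$$\dim\mathfrak g_*\le(p+1)(q+1),$$

and Proposition 1 gives (c). The definition of $W$ also gives $\dim W\le\binom{(p+1)(q+1)}p$.

We record one consequence for later use. Since $\mathfrak g_*=V_u=T_u^*\mathfrak g_*$ for some $u$, inequality (4) with $v=aaa\cdots$ gives

$$\dim\{\psi:(\xi,\psi)\in\mathfrak g_*\}\le q+1. \tag{11}$$

**Step 3.** We show that (b) implies (a).

Let $z$ and $\gamma$ be as in (b), with degree bound $L$. Since $d(\gamma\circ\tau_w)\to0$ as $|w|\to\infty$, each function $\rho=\partial(h_v-\gamma)/\partial z_i$ is a uniform limit of ratios $P_n/Q_n$ of polynomials of degree at most $L$. Normalize the pairs $(P_n,Q_n)$ and pass to a subsequence. The limit satisfies $Q\rho=P$ with $Q\ne0$. We may take $P$ and $Q$ real and coprime, with $\|Q\|=1$.

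Shrink $U$ so that $z$ is locally biholomorphic on it and all these functions $\rho$ are holomorphic and uniformly bounded there. Coprimality implies that $Q$ has no zeros on $z(U)$. By Hurwitz's theorem, neither does any limit of such denominators. The numerators are bounded.

All the coefficient vectors $(P,Q)$ therefore lie in a finite union $\mathcal K$ of closed balls on which $Q$ has no zeros on $z(\mathcal S)$. Integration along segments from $s_*$ recovers $h_v$ analytically from a point of $\mathcal K^p$. Thus every $Z^\varphi$ lies in an analytic image of $\mathcal K^p$, and $q\le p\dim\mathcal K$. ∎

### B.5 Proof of Theorem 2

Since $q_H\le q$, it suffices to derive (c) from $q_H<\infty$. Fix an integer $q_1>q_H$.

**Step 1.** We bound the fields obtained by perturbing observations.

For each of the countably many rational feature vectors $\varphi$, choose a set of Hausdorff dimension at most $q_1$ that carries $Z^\varphi$. By Lemma 1(ii), the law of $X_{1:n}$ given $X_{n+1:\infty}$ is equivalent to Lebesgue measure. Hence, for almost every $v$, each map $w\mapsto\Phi(h_{wv})$ sends almost all of $\mathcal X^n$ into the corresponding set.

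If such a map has rank $m$ somewhere, a projection of it to $\mathbb R^m$ is a submersion on an open set. The image of a set of full measure then has positive outer measure, so $m\le q_1$. By Lemma 1(iii), the $w$-derivatives of $h_{wv}$ span at most $q_1$ dimensions modulo constants. This condition is closed in $v$, so it holds for every $v$.

By the chain rule, this is (4) with $q_1$ in place of $q$, for $\mathcal B=\mathcal X$ and

$$V_x=\operatorname{span}\{\partial_y,\ (DT_x)^{-1}\partial T_x/\partial x_j:\ j=1,\dots,d\}.$$

Lemma 2 yields a finite-dimensional space $\mathfrak g_1=\sum_uV_u$. It is invariant because $T_x^*V_u\subset V_{xu}$.

**Step 2.** We add the field $E=(E,0)$.

The bracket with $E$ multiplies each weight component by its weight. Lemma 3 therefore gives $[E,\mathfrak g_1]\subset\mathfrak g_1$. Let $x(t)$ be the segment from $a$ to $x$, and put

$$\zeta_t=(DT_{x(t)})^{-1}\tfrac d{dt}T_{x(t)}\in\mathfrak g_1.$$

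Write $\zeta_t=T_{x(t)}^*\zeta_t'$ with $\zeta'_t\in\mathfrak g_1$. Then

$$\tfrac d{dt}T_{x(t)}^*E=[\zeta_t,T_{x(t)}^*E]=T_{x(t)}^*[\zeta_t',E]\in\mathfrak g_1 .$$

Since $T_a^*E=E$, integration gives $T_x^*E-E\in\mathfrak g_1$. Proposition 1 applies to $\mathfrak g_1+\mathbb RE$. ∎

### B.6 Proof of Corollary 1

By reversibility, $Z^\varphi$ has the law of the conditional expectation, given the past, of features of a finite future block. That expectation is an analytic function of $S_0$. Cover $\mathcal S$ by finitely many closed balls inside its domain of analyticity. This gives $q\le p$, and Theorem 1 applies. ∎

## C Proofs of Additional Results

### C.1 Proof of Theorem 3

Both forms are closed under composition, so they satisfy Theorem 1(b).

Conversely, suppose $q<\infty$, and apply the proof of Proposition 1 to $\mathfrak g_*$. This space contains $(\partial_z,0)$ and $(z\partial_z,0)$. Each $R_g$ is a birational map of the line, so it is a Möbius map.

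If all $R_x$ are affine, then each $J_x$ is constant, and (7) gives (A) with $\pi_x=\tilde\ell_x$. Suppose some $\pi_x$ has degree $L\ge2$. The $\partial_y$-components of $\partial_y$, $T_x^*(\partial_z,0)$ and $T_x^*(z\partial_z,0)$ have degrees $0$, $L-1$ and $L$. Then (11) gives $q\ge2$.

Now suppose some $R_{x'}$ is not affine. Then $Y=\mathbb P^1$ and $\Delta=c[\infty]$. Write $R_g=(m_{11}z+m_{12})/(m_{21}z+m_{22})$. By (8),

$$\theta_g=c\,d\log(m_{21}z+m_{22})+dQ_g$$

with $Q_g$ rational. By (7), the only possible finite pole of $\theta_g$ is the pole of $R_g$. The field $R_g^*(z\partial_z)$ has a simple zero there, and $\theta_g(R_g^*(z\partial_z))$ is a polynomial. That pole of $\theta_g$ is therefore at most simple, so $Q_g$ is a polynomial for every $g$.

By (6), $Q_g\circ R_{x'}=Q_{gx'}-Q_{x'}+\mathrm{const}$ is also a polynomial. Since $R_{x'}$ has a finite pole, $Q_g$ must be constant. Finally, $c$ is real because $\theta_{x'}$ is real. This gives (B). ∎

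### C.2 Proof of Theorem 4

By Assumption 1(3), $\mathcal X$ has at least two points. Choose a continuous function $\omega$ with $\omega(a)=1$ and $\int\omega\,d\mu=0$, and a symbol $x'$ with $\omega(x')<0$. For small $\kappa>0$, the function

$$f_1(x\mid s)=1+\omega(x)\big(e^{\kappa z_1(s)}-1\big)$$

is a positive conditional density.

For this model, $\ell_a=\kappa z_1$. Hence $\gamma=\kappa\sum_{n\ge0}z_1\circ R_a^n$ is a polynomial of weight $r_1$. If $\mathfrak g_*$ were finite-dimensional, Proposition 1 would make $d\ell_{x'}$ rational. However, $\partial\ell_{x'}/\partial z_1$ is nonconstant and has period $2\pi i/\kappa$. So $\dim\mathfrak g_*=\infty$ for $f_1$.

Now consider $(1-\epsilon)f+\epsilon f_1$ for $0\le\epsilon\le1$. A stationary solution exists because the state is a Feller chain on a compact set. The support of $S_0$, the coordinates $z$ and the field $\xi_*$ depend only on $\tau$. Assumption 1(4) persists for small $\epsilon$.

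The gauge and the generators $T_w^*\zeta_*$ are analytic in $\epsilon$. For each $N$, some $N\times N$ determinant of values of these generators is nonzero at $\epsilon=1$, and so it has finitely many zeros in $[0,1]$. Thus $\dim\mathfrak g_*=\infty$ outside a countable set. Step 2 of the proof of Theorem 1 gives $q=\infty$. ∎

### C.3 Proof of Theorem 5

Suppose $q_H<\infty$. Let $V$ be the space of state components of $\mathfrak g_1$ from the proof of Theorem 2. It is finite-dimensional and is preserved by every $\tau_x^*$. It contains $(D\tau_x)^{-1}\partial\tau_x/\partial x_j=A^{-1}Ce_j$, and hence all constant fields. It therefore contains

$$\tau_x^*e_1=\cosh^2\big((As+Cx)_1\big)\,A^{-1}e_1 .$$

Since $(Cx)_1$ ranges over an interval, $V$ contains $e^{2(As)_1}A^{-1}e_1$.

Pull this field back once more, multiply by $A$, and take a coordinate $i$ with $(A^{-1})_{i1}\ne0$. We find that the functions $s\mapsto G(As+Cx)$, $x\in\mathcal X$, span a finite-dimensional space, where

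$$G(u)=\cosh^2(u_i)\,\exp\Big(2\sum_lA_{1l}\tanh u_l\Big).$$

Since $C$ has rank $p$, differentiation in $x$ shows that all partial derivatives of $G$ span a finite-dimensional space. In each variable, $G$ then solves a linear differential equation with constant coefficients, so it is entire in that variable. But if $A_{1l}\ne0$, it has an essential singularity at every pole of $\tanh u_l$. Such an $l$ exists because $A$ is invertible, which is a contradiction. ∎
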